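\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Statistical--Computational Gap for Super-Resolution in the Single Cluster Limit, in Dimension Three and Higher}
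\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cluster of $n=\binom{m+d}{d}$ point sources with real amplitudes in general position in $\RR^d$, where $d$ is fixed and the scale $\Delta$ of the cluster is exponentially small. Subspace methods resolve it from Fourier samples when the noise is below about $\Delta^{2m}$. We prove that for every $d\ge3$ and $\delta>0$, unless $\NP=\RP$, no polynomial-time algorithm can replace $2m$ by $2m-m^\delta$ in the worst case. This remains true for signals that a search over all clusters in general position recovers with noise amplification $\Delta^{-\theta m}$, for any $\theta$ above an explicit $\theta_d<2$. We have $\theta_3=17/9$. For $d\ge7$ we have $\theta_d=(d+1)^{1/d}$, which is the smallest possible value. In these dimensions, the worst-case cost of polynomial running time is to raise the required signal-to-noise ratio exactly to the power $2/(d+1)^{1/d}$.
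\end{abstract}

\noindent\textbf{\textit{MSC---}} 65T40, 68Q17, 41A05, 14N07, 94A12

\section{Introduction}

\textbf{Super-resolution of a cluster.} Let $\mu=\sum_{j=1}^n a_j\delta_{y_j}$ be a measure on $\RR^d$. Shrinking it by a factor $\Delta\ll1$ gives a cluster with nodes $\Delta y_j$ and amplitudes $a_j$. We wish to recover $\mu$ from the samples
\begin{equation}\label{eq:samples}
\hat\mu_\Delta(\omega):=\sum_{j=1}^n a_j\exp(\imath\Delta\langle\omega,y_j\rangle),\qquad \omega\in\Gg_N:=\{-N,\dots,N\}^d,
\end{equation}
each known up to an error $\epsilon$. The super-resolution factor is proportional to $1/\Delta$, and recovery amplifies the noise by a power of it. We call this power the noise exponent.

For $d=1$ the min-max exponent is $2n-1$ \cite{BGY}. It is defined through an ``oracle'' that searches for any admissible signal fitting the data, but Prony's method and ESPRIT attain the optimal scaling as well \cite{KDB,HL}. Thus nothing is lost by insisting on a tractable method.

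\textbf{Geometry and computation.} For $d>1$ the worst case over all geometries is still a line \cite{LZ,DB2}, while other geometries are better conditioned \cite{KN,Li}. Diab and Batenkov \cite{DB1} showed that the smallest singular value of the Vandermonde matrix of a cluster scales like $\Delta^m$. Here $m$ is the discrete moment order of the nodes, which in general position is only of order $n^{1/d}$. Their experiments show a corresponding gain for two methods: nonlinear least squares started at the true parameters, and multidimensional ESPRIT. Only the second can be used without knowing the answer. This raises the question whether a tractable method can collect the whole gain.

Two exponents compete. Subspace methods \cite{SUC,Mou} need the moments of $\mu$ up to degree $2m+1$, and this is their exponent. Counting parameters suggests that degree $(d+1)^{1/d}m$ should suffice, and for generic signals and exact moments it does, up to lower order terms \cite{AH,COV}. The leading constants agree only when $d=1$. The classical hardness theorems do not decide between them. They concern arbitrary dictionaries \cite{Nat} or tensors of growing dimension \cite{Shi}, and they do not provide instances with a unique and stable solution.

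\textbf{Contributions.} Put
\begin{equation}\label{eq:theta}
\theta_3=\frac{17}{9},\qquad \theta_d=\max\Bigl\{\frac{d+1}{d-1},\,(d+1)^{1/d}\Bigr\}\quad(d\ge4).
\end{equation}
Thus $\theta_4=5/3$, $\theta_5=3/2$, $\theta_6=7/5$, and $\theta_d=(d+1)^{1/d}$ for $d\ge7$. Our main result, Theorem~\ref{thm:main}, concerns clusters with real amplitudes in general position, in any fixed dimension $d\ge3$. Unless $\NP=\RP$, no polynomial-time algorithm resolves all of them at noise level $\Delta^{2m-m^\delta}$. This holds even under the promise that the oracle for this class has exponent $\theta m$, for any $\theta>\theta_d$.

Consequently the exponent $2m$ of subspace methods is asymptotically optimal among tractable methods, and already in $\RR^3$ it exceeds that of the oracle by a constant factor. For $d\ge7$ we determine the largest such factor exactly (Corollary~\ref{cor:price}). These are worst-case results for exponentially small $\Delta$; see Remark~\ref{rem:scope}.

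The proof is built from \emph{switches}. A switch is a pair of measures in a hyperplane whose moments agree up to degree almost $2m$, while no third admissible measure shares them even up to degree $\theta m$. Obtaining two decompositions from one complete intersection is a known use of liaison, cf.\ \cite{AC}. The work lies in excluding all others, with free nodes, at a much lower degree. Switches in different hyperplanes share a few nodes, so that the number of atoms encodes an independent set problem. Finally we add random sources to reach general position, and show that this preserves global stability.

\textbf{Organization of the paper.} Section~\ref{sec:prelim} defines the class of signals and the notion of stability. Section~\ref{sec:main} states the results and proves the two easy bounds. Section~\ref{sec:switch} constructs the switches, and Section~\ref{sec:reduction} proves Theorem~\ref{thm:main}. Three elementary lemmas are collected in the Appendix.

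\section{Preliminaries}\label{sec:prelim}

Let $\Pi_t$ be the real polynomials of total degree at most $t$, with the Euclidean norm of the coefficients. In $d$ variables $\dim\Pi_t=p_t:=\binom{t+d}{d}$. For a finite set $S$, let $V_{\le t}(S)=[y^\alpha]_{y\in S,|\alpha|\le t}$. For a measure $\sigma$, let $\|\sigma\|_t:=\max_{|\alpha|\le t}|\int y^\alpha d\sigma|$.

\begin{definition}
A finite set $S$ is \emph{$t$-poised} if $\Pi_t$ interpolates arbitrary values on $S$. We then write $\ell_y\in\Pi_t$, $y\in S$, for Lagrange polynomials. It is \emph{doubly $t$-poised} if $\Pi_t$ interpolates arbitrary values and gradients.
\end{definition}

The least $t$ for which $S$ is $t$-poised is its discrete moment order. A set of $p_m$ points is in general position, in the sense of \cite{DB1}, when it is $m$-poised.

\begin{definition}
Let $n=p_m\le L$. The class $\Fc(m,L)$ consists of the measures $\sum_{j=1}^na_j\delta_{y_j}$ with $a_j\in\RR$, $y_j\in\RR^d$ and
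\[
|y_j|<2^L,\qquad |y_i-y_j|>2^{-L}\ \ (i\ne j),\qquad 2^{-L}<|a_j|<2^L,\qquad \sigma_{\min}\bigl(V_{\le m}(\{y_j\})\bigr)>2^{-L}.
\]
The distance between two measures with $n$ atoms is the minimum, over matchings of the atoms, of $\max_j(|y_j-y_j'|+|a_j-a_j'|)$. To \emph{resolve} $\mu$ is to output $n$ points, one within $2^{-L}/3$ of each $y_j$.
\end{definition}

The bandwidth $N$ is any integer with $2m<N\le L$, and all results hold for each such choice.

\begin{definition}\label{def:stable}
A signal $\mu\in\Fc(m,L)$ is \emph{$(K,c)$-stable} if for all $\nu\in\Fc(m,L)$ and $0<\Delta\le2^{-L^c}$,
\[
\dist(\mu,\nu)\le 2^{L^c}\Delta^{-K}\max_{\omega\in\Gg_N}|\hat\mu_\Delta(\omega)-\hat\nu_\Delta(\omega)|.
\]
\end{definition}

For such a signal, every member of the class that fits the data is within $2^{L^c+1}\Delta^{-K}\epsilon$ of the truth. So $K$ bounds the exponent of the oracle, globally and at every noise level.

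\textbf{Conventions.} Running time is measured in bit operations. A quantity is \emph{moderate} if it is bounded by $2^{L^{O(1)}}$, and $A\lesssim B$ means that $A/B$ is moderate. A nonzero rational number of polynomial bit length has modulus $\gtrsim1$. So do the nonzero minors and singular values of a matrix of polynomial size with such entries.

Samples are converted into moments by the map
\begin{equation}\label{eq:u}
u(y):=\Bigl(\frac{\exp(\imath\Delta y^{(l)})-1}{\imath\Delta}\Bigr)_{l=1}^d .
\end{equation}
For $|\alpha|\le N$, the integral $\int u^\alpha d\mu$ is a linear combination of the samples \eqref{eq:samples}, with coefficients of total modulus $(2/\Delta)^{|\alpha|}$. For $|y|\le 2^L$, the function $u(y)^\alpha-y^\alpha$ and its gradient are $\lesssim\Delta$.

\section{Noise exponents of the oracle and of tractable methods}\label{sec:main}

We begin with a limit on what the oracle can do.

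\begin{proposition}\label{prop:count}
If $\mu\in\Fc(m,L)$ is $(K,c)$-stable, then $K\ge(d+1)^{1/d}m$.
\end{proposition}
\begin{proof}
Let $t=\lfloor K\rfloor$ and suppose $p_t<(d+1)n$. The class is open, and in some direction of its parameter space all moments of degree at most $t$ have derivative zero. In that direction the samples have derivative $O(\Delta^{t+1})$, which contradicts stability as $\Delta\to0$. Hence $d+1\le p_t/p_m\le(t/m)^d$.
\end{proof}

The next result is the standard matrix pencil method \cite{SUC,Mou}, in the form that we need.

\begin{proposition}\label{prop:pencil}
Let $c$ be a sufficiently large constant and $\Delta\le2^{-L^c}$. Any $\mu\in\Fc(m,L)$ can be recovered within distance $2^{L^c}\Delta^{-2m-1}\epsilon$, in time polynomial in $L$, $\log(1/\Delta)$ and $\log(1/\epsilon)$.
\end{proposition}
\begin{proof}
We may assume that $\epsilon':=\Delta^{-2m-1}\epsilon\le2^{L+2-L^c}$, since otherwise the bound is trivial. Put $u_j=u(y_j)$ and $V=V_{\le m}(\{u_j\})$, so that $V^{-1}$ is moderate. By \eqref{eq:u}, the matrices
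\[
M_0=V^T\diag(a_j)V,\qquad M_l=V^T\diag\bigl(a_ju_j^{(l)}\bigr)V
\]
are known with error $\lesssim\epsilon'$. Hence so is $M_0^{-1}M_l=V^{-1}\diag(u_j^{(l)})V$.

For each $i\ne j$, the sum $\sum_l t^{l-1}(u_i^{(l)}-u_j^{(l)})$ has modulus $\gtrsim1$ for all but $d-1$ integers $t\in[0,dn^2]$. So one of the matrices $\sum_lt^{l-1}M_0^{-1}M_l$ has eigenvalue gaps $\gtrsim1$, and by the Bauer--Fike theorem we can identify it. Its eigenvectors are then determined with error $\lesssim\epsilon'$, and they diagonalize every $M_0^{-1}M_l$. This gives the $u_j$, hence the $y_j$, and a linear system gives the $a_j$. Each step takes polynomial time; see \cite{PC} for the eigenproblem.
\end{proof}

Our main result says that this exponent cannot be substantially improved, even for signals on which the oracle does much better.

\begin{theorem}\label{thm:main}
Fix $d\ge3$, $\theta>\theta_d$ and $\delta>0$, and let $c$ be any sufficiently large constant. Suppose that a randomized algorithm runs in time polynomial in $L$ and, with probability at least $2/3$, resolves every $(\theta m,c)$-stable $\mu\in\Fc(m,L)$ from any data with
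\[
\Delta=2^{-L^c},\qquad \epsilon\le\Delta^{2m-m^\delta}.
\]
Then $\NP=\RP$.
\end{theorem}

\begin{corollary}\label{cor:price}
Call $\gamma$ \emph{tractable} if, for all large $c$, some randomized polynomial-time algorithm resolves every $(K,c)$-stable signal, for every $K$, from data with $\Delta=2^{-L^c}$ and $\epsilon\le\Delta^{\gamma K+3}$. Let $\gamma_d$ be the infimum of the tractable $\gamma$. If $\NP\ne\RP$ and $d\ge3$, then
\[
1<\frac{2}{\theta_d}\le\gamma_d\le\frac{2}{(d+1)^{1/d}}.
\]
In particular, $\gamma_d=2/(d+1)^{1/d}$ for all $d\ge7$.
\end{corollary}
\begin{proof}
For $\gamma=2/(d+1)^{1/d}$, Proposition~\ref{prop:count} gives $\gamma K\ge2m$, and then Proposition~\ref{prop:pencil} gives error at most $\Delta$. If $\gamma<2/\theta_d$, choose $\theta>\theta_d$ with $\gamma\theta<2$. Then $\gamma\theta m+3\le2m-\sqrt m$ for large $m$, and the proof of Theorem~\ref{thm:main} uses only large $m$.
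\end{proof}

\begin{remark}\label{rem:scope}
The oracle knows that the nodes are in general position and that the amplitudes are real, since Definition~\ref{def:stable} compares $\mu$ only with members of $\Fc(m,L)$. The constants may be exponential in a power of $n$, and $\Delta$ is small enough to dominate them. The hard signals contain $o(n)$ specially placed nodes, so the theorem says nothing about random clusters. We do not determine $\gamma_d$ for $3\le d\le6$, and we do not know whether $\gamma_2>1$.
\end{remark}

\section{Switches}\label{sec:switch}

It suffices to prove Theorem~\ref{thm:main} for $\theta<2$ and $\delta<1$. Let $v$ be a large integer, later the number of vertices of a graph. Let $k$ be the least even integer with $k\ge v^{4/\delta}$, and put
\[
D=d-1,\qquad s=v^3,\qquad m=k/2+s,\qquad K=\lfloor\theta m\rfloor,\qquad K'=K-3v.
\]
Then $s=o(m)$ and $k\ge2m-m^\delta$. The parameter $L$ will be a fixed power of $m$, and all rational data will have bit length $m^{O(1)}$.

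We also use a small parameter $\tau=2^{-L^{c_1}}$. A quantity is \emph{negligible} if it is $\lesssim\tau^{1/L^{O(1)}}$. The exponents $O(1)$ never depend on $c_1$, which is chosen last, so a negligible quantity times a moderate one is less than $1$. If a product of polynomially many factors is negligible, then so is one factor. We write $\mu\approx_t\nu$ if $\|\mu-\nu\|_t$ is negligible, and $\mu\approx\nu$ for $\mu\approx_{2n}\nu$. A measure is called moderate if its nodes and amplitudes are.

\subsection{Lattices of hyperplanes}

\begin{definition}
Take $D$ families of hyperplanes in $\RR^D$, of sizes $b_1,\dots,b_D$ with $\sum_l(b_l-1)=k+1$. Suppose that each choice of one hyperplane per family meets in a single point, and that these points are distinct. Their set $Z$ is a \emph{lattice}. Let $f_l$ be the product of the affine functions of the $l$-th family, and define the measure
\[
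w=\sum_{z\in Z}w_z\delta_z,\qquad w_z=1/\det(\nabla f_1,\dots,\nabla f_D)(z).
\]
\end{definition}

We identify hyperplanes with their affine functions. The following classical fact combines the Euler--Jacobi formula with the Cayley--Bacharach theorem.

\begin{theorem}[{\cite{EGH}, \cite[Ch.~5]{GH}}]\label{thm:CB}
For $0\le t\le k$, a measure on $Z$ annihilates $\Pi_t$ if and only if it equals $gw$ for some $g\in\Pi_{k-t}$.
\end{theorem}

For any partition $Z=X^0\cup X^1$, the two \emph{states}
\[
\mu^1=w|_{X^1},\qquad\mu^0=-w|_{X^0}
\]
therefore have the same moments up to degree $k$. The next proposition makes them rigid. The polynomial $q$ will account for the other switches, and $W$ for the nodes shared with them.

\begin{proposition}\label{prop:switch}
Let $q$ be a product of fewer than $v$ nonconstant rational affine functions on $\RR^D$. Let $W=W^0\sqcup W^1$ consist of at most $4v$ rational zeros of $q$, and let $\chi$ be an even integer with $|\chi|\le4v$.

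In randomized polynomial time, with probability at least $1-2^{-v}$, one can construct a rational lattice $Z=X^0\sqcup X^1$ with the properties below. Its size is $O(m^{D})$ and depends only on $k$ and $d$.
\begin{enumerate}
\item[(a)] $W^0\subset X^0$, $W^1\subset X^1$, $|X^1|-|X^0|=\chi$, and $q$ has no zero in $Z\setminus W$.
\item[(b)] $X^0$ and $X^1$ are $(k/2+O(v))$-poised and doubly $K'$-poised.
\item[(c)] Let $\nu$ be a moderate measure with at most $|Z|/2+s$ atoms, whose nodes are $m$-poised with moderate Lagrange polynomials. If $\nu\approx_{K'}q\mu^1$, then $\nu\approx q\mu^0$ or $\nu\approx q\mu^1$.
\end{enumerate}
\end{proposition}

In both constructions below, each $p\in W$ has one hyperplane of each family \emph{pinned} to it, that is, required to pass through $p$. Different points use different hyperplanes. We first split $Z$ into two $k/2$-poised halves, and then move $O(v)$ points to obtain (a). By Lemma~\ref{lem:sep}, the resulting sets are $(k/2+O(v))$-poised.

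\subsection{Dimension four and higher}

Let $d\ge4$. Choose the $b_l$ to differ by at most one, so that $b_l\le2m/D+3$. Since $\theta>1+2/D$,
\begin{equation}\label{eq:degree}
m+b_l\le K'\qquad\text{for all } l.
\end{equation}
Call a hyperplane \emph{free} if it is not pinned. For the moment, regard the coefficients of the free hyperplanes and the normals of the pinned ones as indeterminates, generating a field $\FF$. They define a lattice over $\FF$ that contains $W$. Each of its other points is a generic point of the space, so $q$ does not vanish there.

Put $t=k-K'$, which is of order $m$. Call $T\subset Z$ \emph{determining} if every polynomial of degree at most $t+1$ that vanishes on $T$ vanishes on $Z$.

\begin{lemma}\label{lem:generic}
Over $\FF$, let $T\subset Z$ be determining and let $X\subset Z$ be arbitrary. Suppose that a polynomial $g$ of degree at most $t$ equals $q1_X$ on $T$. Then $g=0$ on $T$, or $g=q$ on $T$.
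\end{lemma}
\begin{proof}
We first show that $g(z)\in\FF$ depends only on the hyperplanes through $z$. Let $\partial$ be the derivative with respect to a parameter of a hyperplane $h$, acting on the coefficients of $g$. A point $z\notin h$ does not depend on $h$, so $\partial(g(z))=(\partial g)(z)$. This is zero for $z\in T\setminus h$. Hence $h\,\partial g$ vanishes on $T$, and therefore on $Z$. So $\partial(g(z))=0$ for every $z\in Z\setminus h$.

Next we propagate zeros. Suppose $g(z)=0$, and let $h$ be a free hyperplane through $z$. Let $z'\notin W$ be obtained from $z$ by replacing $h$ with another hyperplane $h'$ of its family. We claim that $g(z')=0$. By Theorem~\ref{thm:CB},
\begin{equation}\label{eq:residue}
\sum_{y\in Z\setminus\{z\}}w_y\,g(y)=0.
\end{equation}
Consider the irreducible hypersurface $\Sigma=\{h(z')=0\}$ in parameter space. The weight $w_{z'}$ has a pole along $\Sigma$. The other weights in \eqref{eq:residue} do not. Indeed, a generic hyperplane through $z'$ avoids any other given point, and it meets any given line missing $z'$ transversally at a generic point of that line.

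No $g(y)$ has a pole along $\Sigma$ either. It is independent of at least one of $h,h'$, whereas the equation of $\Sigma$ involves both, because $z'\notin W$ moves with $h'$. So \eqref{eq:residue} forces $g(z')$ to vanish on $\Sigma$. As $g(z')$ is independent of $h$, it is zero.

The product of all pinned hyperplanes has degree at most $4Dv\le t$ and does not vanish on all of $Z$. Hence some $z\in T$ lies only on free hyperplanes. If $z\notin X$, then $g(z)=0$. Replacing its hyperplanes one at a time gives $g=0$ on $Z\setminus W$, and on $T\cap W$ we have $g=q1_X=0$. If $z\in X$, apply the same argument to $q-g$ and $Z\setminus X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch} for $d\ge4$]
For each of the $4^{|Z|}$ pairs $(T,X)$, the hypotheses of Lemma~\ref{lem:generic} are conditions on the ranks of four matrices. The minors of these matrices are rational functions of polynomial degree. Substitute random integers with polynomially many bits for the indeterminates. By the Schwartz--Zippel lemma, with probability at least $1-2^{-v}$ we get a lattice, all these ranks are preserved, and $q\ne0$ on $Z\setminus W$. Then Lemma~\ref{lem:generic} holds for this rational lattice.

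By Theorem~\ref{thm:CB}, a maximal $k/2$-poised subset of $Z$ has $|Z|/2$ points. Its complement is also $k/2$-poised: an annihilator of $\Pi_{k/2}$ supported there is $gw$ with $g\in\Pi_{k/2}$ vanishing on the first half, so it is zero. This gives (a) and the first part of (b). The polynomials $f_l\ell_y$ prescribe the gradients, so \eqref{eq:degree} gives the rest of (b).

For (c), apply Lemma~\ref{lem:vanish} to $f_1,\dots,f_D$, using \eqref{eq:degree}. Each atom of $\nu$ has negligible amplitude or is at negligible distance from $Z$. We may thus assume that $\nu$ is supported on an $m$-poised set $S\subset Z$. The condition that $\nu-q\mu^1$ annihilates $\Pi_{K'}$ is now a rational linear system for the amplitudes, satisfied with negligible residual. Hence it has an exact solution at negligible distance, and we replace $\nu$ by that solution.

By Theorem~\ref{thm:CB}, $\nu=(q1_{X^1}-g)w$ with $g\in\Pi_t$. So $g=q1_{X^1}$ on $T:=Z\setminus S$. The set $T$ is determining. Indeed, $t+1\le k-m$, so if $g'\in\Pi_{t+1}$ vanishes on $T$, then $g'w$ is supported on $S$ and annihilates $\Pi_m$, and must be zero. Lemma~\ref{lem:generic} now gives $g=0$ or $g=q$ on $T$, hence on $Z$. That is, $\nu=q\mu^1$ or $\nu=q\mu^0$.
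\end{proof}

\subsection{Dimension three}

For $D=2$, inequality \eqref{eq:degree} cannot hold for both families. We can confine $\nu$ to the lines of the first family, but its nodes may slide along them. To prevent this, we put lattice points very close to the crossings of these lines.

Let $e$ be an odd integer within $1$ of $4k/9$, and let $b=k+3-e$. Put $\kappa=k-K'+s$. Since $\theta>17/9$, we have
\begin{equation}\label{eq:margin}
m+e\le K',\qquad \frac{e-2}{4}-2\kappa>3s.
\end{equation}

\textbf{The lattice.} The first family consists of lines $h_1,\dots,h_e$, with crossings $o_{ij}=h_i\cap h_j$. The second consists of the lines $h_j+\eta g_j$, $j\le e$, and of $b-e$ further lines, which include its pinned ones. The $h_j$, the affine functions $g_j$ and the further lines are chosen at random, subject to pinning. The rational number $\eta=2^{-m^{O(1)}}$ is chosen afterwards and is sufficiently small.

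The line $h_i$ carries $e-1$ \emph{near} points of $Z$, one at distance of order $\eta$ from each $o_{ij}$. It also carries $k+4-2e$ \emph{far} points, which do not depend on $\eta$. With probability at least $1-2^{-v}$, all crossings and far points exist and are distinct, $g_j(o_{ij})\ne0$, and $q$ vanishes at none of them outside $W$. Then $Z$ is a lattice.

Put the point of $h_i$ near $o_{ij}$ into $X^1$ if $j-i\in\{1,\dots,(e-1)/2\}$ modulo $e$, and into $X^0$ otherwise. Split the far points of each line equally. Of the two points near a crossing, exactly one is in $X^1$. So as $\eta\to0$, each half tends to the set of all crossings together with $k/2+2-e$ far points per line.

This limit set is $k/2$-poised. The products $\prod_{l\ne i,j}h_l$ interpolate at the crossings. A far point on $h_i$ has as Lagrange polynomial a multiple of $\prod_{l\ne i}h_l$ by $k/2+1-e$ affine factors. Hence both halves are $k/2$-poised for small $\eta$. We obtain (a) by moving $O(v)$ far points.

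\textbf{Restriction to the lines.} Parametrize $h_i$ by a variable $t$, with velocity $(-\partial_2h_i,\partial_1h_i)$, and let $t_{ij}$ correspond to $o_{ij}$. Let $P_i$ and $Q_i$ be the monic polynomials whose roots are the points of $X^1$ and $X^0$ on $h_i$. Their degrees differ from $b/2$ by $O(v)$, even when summed over $i$.

The restriction of $f_2\prod_{j\ne i}h_j$ to $h_i$ is $R_i=P_iQ_i\Omega_i$, where $\Omega_i$ has the simple roots $t_{ij}$. On this line $w_z=1/R_i'(z)$. Let $\alpha_i$ and $\beta_i$ be the restrictions of $q\mu^1$ and $q\mu^0$ to $h_i$, and let $\Ca\sigma(t)=\int(t-t')^{-1}d\sigma(t')$ be the Cauchy transform. Partial fractions give
\begin{equation}\label{eq:partial}
\frac q{R_i}=\Ca\Bigl(\alpha_i-\beta_i+\sum_{j\ne i}c_{ij}\delta_{t_{ij}}\Bigr),\qquad c_{ij}=\frac{q(t_{ij})}{R_i'(t_{ij})}=-c_{ji}\ne0.
\end{equation}
The antisymmetry holds because $R_i'(t_{ij})=\det(\nabla h_i,\nabla h_j)\,\bigl(f_2\prod_{l\ne i,j}h_l\bigr)(o_{ij})$.

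\begin{lemma}\label{lem:split}
Let $\sigma_i$ be moderate measures on the lines $h_i$ with $\sum_i\sigma_i\approx_{K'}0$. There are moderate $z_{ij}$, with $z_{ij}-z_{ji}$ negligible, such that
\[
\tilde\sigma_i:=\sigma_i-\sum_{j\ne i}c_{ij}z_{ij}\delta_{t_{ij}}\approx_{K'}0\qquad\text{for every }i.
\]
The same holds with all errors equal to zero, and then $\sigma_i$ may include derivatives along $h_i$.
\end{lemma}
\begin{proof}
Choose the $z_{ij}$ so that $\tilde\sigma_i$ annihilates polynomials of degree at most $e-2$. A multiple of $\Omega_i$ extends to a polynomial of the same degree that vanishes on the other lines. Dividing by $\Omega_i$ with remainder, we get $\tilde\sigma_i\approx_{K'}0$. Summing over $i$ gives $\sum_{i<j}c_{ij}(z_{ij}-z_{ji})\delta_{o_{ij}}\approx_{K'}0$. Now test with $\prod_{l\ne i,j}h_l$.
\end{proof}

Given sets $J_i\subset\{1,\dots,e\}\setminus\{i\}$, call a pair $\{i,j\}$ \emph{covered} if $j\in J_i$ or $i\in J_j$. Let $\lambda$ be one third of the least distance between two $t_{ij}$ on the same line.

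\begin{lemma}\label{lem:cover}
For $i$ in a set $I$, let $A_i,B_i$ be nonzero polynomials of degree at most $n$, and let $J_i$ consist of those $j$ for which $A_iB_i$ has a complex root within $\lambda$ of $t_{ij}$. For $i\notin I$ let $J_i$ be arbitrary. Suppose that every uncovered pair $\{i,j\}$ meeting $I$ lies in $I$, and that for such a pair the numbers
\[
\Bigl|\frac{A_iP_i}{B_iQ_i}(t_{ij})\Bigr|\quad\text{and}\quad\Bigl|\frac{A_jP_j}{B_jQ_j}(t_{ji})\Bigr|
\]
differ by a factor of at most $2$. Then at least $|I|(e-2)/4$ pairs meeting $I$ are covered.
\end{lemma}
\begin{proof}
There is $\Lambda=2^{m^{O(1)}}\ge2$, independent of $\eta$, with two properties. First, if $\deg A\le n$ and $A$ has no root within $\lambda$ of $t_{ij}$, then $|A(t_{ij})|$ is within a factor $\Lambda$ of $\|A\|$; this follows by factoring $A$. Second, $|P_i/Q_i|(t_{ij})$ is within a factor $\Lambda$ of $\eta^{\pm1}$, with opposite signs for $(i,j)$ and $(j,i)$. We take $\eta\le\Lambda^{-11}$.

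Let $\psi_i=\log_\eta(\|A_i\|/\|B_i\|)$. For an uncovered pair in $I$, the difference $\psi_i-\psi_j$ is within $7/11$ of $2$ or $-2$. Three such numbers cannot sum to zero, so the uncovered pairs in $I$ contain no triangle. By Mantel's theorem there are at most $|I|^2/4$ of them. Finally,
\[
|I|(e-|I|)+\binom{|I|}2-\frac{|I|^2}4\ge|I|\,\frac{e-2}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch} for $d=3$]
It remains to prove double poisedness and (c).

\emph{Double poisedness.} Suppose that a combination of values and first derivatives at $X^1$ annihilates $\Pi_{K'}$. Testing with $f_1\ell_y$ shows that each derivative is along the line $h_i$ through its point. Apply Lemma~\ref{lem:split} with zero errors, and put $B_i=-P_i^2\Omega_i\,\Ca\tilde\sigma_i$. This is a polynomial. Since $\Ca\tilde\sigma_i=O(t^{-K'-2})$ at infinity, its degree is at most $\kappa$. By \eqref{eq:partial},
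\[
(B_iQ_i/P_i)(t_{ij})=q(o_{ij})z_{ij},
\]
which is symmetric in $i,j$. So Lemma~\ref{lem:cover} applies with $I=\{i:B_i\ne0\}$, $A_i=1$, and $J_i=\emptyset$ for $i\notin I$. It gives $\kappa|I|\ge|I|(e-2)/4$. By \eqref{eq:margin}, $I$ is empty, so the combination is zero. The proof for $X^0$ is symmetric.

\emph{Rigidity.} By Lemma~\ref{lem:vanish} applied to $f_1$, we may assume that $\nu=\sum_i\nu_i$ with $\nu_i$ supported on $h_i$, each atom being assigned to one line. Let $F_i$ be the monic polynomial whose roots are the nodes of $\nu_i$, and let $r_i=\deg F_i-b/2$. Then $\sum_ir_i\le s$.

Apply Lemma~\ref{lem:split} to $\sigma_i=\nu_i-\alpha_i$, and put
\[
\tilde\sigma_i'=\nu_i-\beta_i+\sum_{j\ne i}c_{ij}(1-z_{ij})\delta_{t_{ij}},\qquad
A_i=F_iQ_i\Omega_i\,\Ca\tilde\sigma_i',\qquad B_i=-F_iP_i\Omega_i\,\Ca\tilde\sigma_i.
\]
By \eqref{eq:partial}, $\Ca\tilde\sigma_i'-\Ca\tilde\sigma_i=q/R_i$, so $\tilde\sigma_i'\approx_{K'}0$ as well. Both $A_i$ and $B_i$ are polynomials, and
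\begin{equation}\label{eq:key}
A_iP_i+B_iQ_i=qF_i,\qquad (B_iQ_i)(t_{ij})=z_{ij}\,(qF_i)(t_{ij}).
\end{equation}
Their coefficients of degree above $r_i+\kappa$ involve only moments of degree at most $K'$. These coefficients are therefore negligible, and we delete them.

Choose a negligible $\xi>0$ such that $\xi^{e+1}$ bounds the deleted coefficients and all $|z_{ij}-z_{ji}|$. By the pigeonhole principle, there is $\zeta\in\{1,\xi,\dots,\xi^e\}$ such that no number $\min(\|A_i\|,\|B_i\|)$ lies in $[\xi\zeta,\zeta)$. Let $I$ be the set of lines where this minimum is at least $\zeta$. A line outside $I$ has \emph{type} $1$ if $\|B_i\|<\xi\zeta$, and type $0$ otherwise.

For $i\in I$, define $J_i$ as in Lemma~\ref{lem:cover}. Then $|J_i|\le2(r_i+\kappa)$. For $j\notin J_i$, \eqref{eq:key} gives $|z_{ij}|\gtrsim\zeta$ and $|1-z_{ij}|\gtrsim\zeta$. Moreover, $A_iP_i/(B_iQ_i)$ at $t_{ij}$ equals $(1-z_{ij})/z_{ij}$ up to a negligible relative error.

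For $i\notin I$, let $J_i$ consist of those $j$ for which $F_i$ has a root within $\lambda'$ of $t_{ij}$. Here $\lambda'\gtrsim1$ is one third of the least distance between roots of $R_i$. Suppose that $i$ has type $1$. By \eqref{eq:key}, $F_i$ has a root at negligible distance from each root of $P_i$ outside $W$, and $|z_{ij}|\lesssim\xi\zeta$ for $j\notin J_i$. For type $0$ the same holds with $Q_i$ and $1-z_{ij}$. Counting roots gives $0\le\sum_{i\notin I}|J_i|\le\sum_{i\notin I}r_i+O(v)$. Hence
\begin{equation}\label{eq:upper}
\sum_i|J_i|\le2\sum_ir_i+2\kappa|I|+O(v)\le2\kappa|I|+3s.
\end{equation}

Since $|z_{ij}-z_{ji}|\le\xi\zeta$, an uncovered pair either lies in $I$ or consists of two lines of the same type. So the hypotheses of Lemma~\ref{lem:cover} hold, and \eqref{eq:margin} and \eqref{eq:upper} force $I=\emptyset$. If both types occurred, at least $e-1>3s$ pairs would be covered. Thus all lines have the same type.

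If the type is $1$, then expanding $B_i/(F_iP_i\Omega_i)$ at infinity gives $\tilde\sigma_i\approx0$. Sum over $i$. The masses at the crossings cancel up to negligible terms, so $\nu\approx q\mu^1$. If the type is $0$, the same argument with $\tilde\sigma_i'$ gives $\nu\approx q\mu^0$.
\end{proof}

\section{Hard clusters in general position}\label{sec:reduction}

We say that an atom is \emph{matched} by another if their nodes and their amplitudes differ negligibly.

\subsection{Coupling the switches}

Let $G$ be a graph on $\{1,\dots,v\}$ with a unique maximum independent set, and let $x^*\in\{0,1\}^v$ be the indicator of that set. Choose rational hyperplanes $H_1,\dots,H_v\subset\RR^d$ in general position, and put $q_i=\prod_{j\ne i}H_j$. For each edge $ij$, choose four rational points of $H_i\cap H_j$ lying on no other $H_l$. This is possible because $d\ge3$. Let $W$ now denote the set of all these points, so that $|W|\le2v^2$.

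Apply Proposition~\ref{prop:switch} in each $H_i$, with the polynomial $q_i$ and the set $W\cap H_i$. For an edge $ij$ with $i<j$, its four points are assigned to $X_i^1$ and to $X_j^0$. We take
\[
\chi_i=4\,\#\{j>i: ij\in G\}-2.
\]
Multiply the weights of each switch by a positive integer of size $O(v)$, chosen in turn so that no two amplitudes at a shared point cancel. For $x\in\{0,1\}^v$, put $\mu^x=\sum_i\mu_i^{x_i}$.

All the measures $\mu^x$ have the same moments up to degree $k$. Their sizes are
\begin{equation}\label{eq:size}
\begin{split}
|\supp\mu^x|&=\sum_i|X_i^0|+\sum_i\chi_ix_i-4\sum_{ij\in G,\,i<j}x_i(1-x_j)\\
&=\sum_i|X_i^0|-2\sum_ix_i+4\sum_{ij\in G}x_ix_j.
\end{split}
\end{equation}
If $x$ contains an edge, removing an endpoint lowers this number. So its unique minimizer is $x^*$. Put $\mu_0=\mu^{x^*}$ and $n_0=|\supp\mu_0|$. Then $n_0=O(vm^{d-1})=o(m^d)$.

\begin{lemma}\label{lem:core}
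The support of $\mu_0$ is $m$-poised and doubly $K$-poised. Let $\nu_0$ consist of $n_0$ atoms of a member of $\Fc(m,L)$. If $\nu_0\approx_K\mu_0$, then every atom of $\mu_0$ is matched by an atom of $\nu_0$.
\end{lemma}
\begin{proof}
Values and gradients on $W$ can be prescribed in degree $2|W|$. For a node $y\in H_i\setminus W$, extend the interpolation polynomials of Proposition~\ref{prop:switch}(b) to $\RR^d$ by an affine projection onto $H_i$. Then $q_i\ell_y$ vanishes at all nodes except $y$, and has degree at most $m$. Likewise, $q_i^2H_i\ell_y$ and the products of $q_i^2$ with the Hermite polynomials of $y$ prescribe the value and gradient at $y$, without affecting the other nodes. Their degrees are at most $K$. This proves the first claim.

By Lemma~\ref{lem:vanish} applied to $\prod_iH_i$, each node of $\nu_0$ is at negligible distance from some $H_i$. Assign it to one such hyperplane and move it there. Let $N_i$ be the number of nodes assigned to $H_i$. The measure $q_i\nu_0$ is supported on these nodes, and $q_i\nu_0\approx_{K'}q_i\mu_i^1$.

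If $N_i\le|Z|/2+s$, then Proposition~\ref{prop:switch}(c) gives $x_i\in\{0,1\}$ with $q_i\nu_0\approx q_i\mu_i^{x_i}$. By Lemma~\ref{lem:match}, every atom of $\mu_i^{x_i}$ outside $W$ is then matched. So in all cases $N_i\ge|Z|/2-O(v)$. Since $\sum_iN_i=n_0\le v|Z|/2+O(v^2)$ and $s=v^3$, no $N_i$ exceeds $|Z|/2+s$. This defines $x\in\{0,1\}^v$.

Remove the matched atoms from $\nu_0$. The rest, $\nu'$, satisfies $\nu'\approx_K\mu^x|_W$. Let $y\in W\cap\supp\mu^x$. Take the polynomial of Lemma~\ref{lem:sep} for $\supp\nu'$ and $y$, and multiply it by affine functions that vanish at the points of $W\setminus\{y\}$ and equal $1$ at $y$. Testing with the product shows that $\nu'$ has a node at negligible distance from $y$.

Thus $|\supp\mu^x|\le n_0$, and so $x=x^*$. The nodes of $\nu_0$ and $\mu_0$ are now paired off, and testing with $\ell_y$ matches the amplitudes.
\end{proof}

\subsection{Completion to general position}

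Let $n_1=n-n_0$. Draw a set $Y$ of $n_1$ independent uniform points in $[0,1]^d$, with independent uniform amplitudes $a_y\in[1,2]$. Put
\[
\pi=\sum_{y\in Y}a_y\delta_y,\qquad\mu=\mu_0+\pi.
\]
Let $\rho\ge d$ be the least integer with $p_{\rho-1}>(d+1)n_0$. Then $\rho=o(m)$ and $p_\rho\le2p_{\rho-1}$. Since $\theta>(d+1)^{1/d}$, we also have $(d+1)n\le p_{K-\rho-1}$.

\begin{lemma}\label{lem:random}
With probability at least $0.95$, the following hold with moderate interpolation polynomials:
\begin{enumerate}
\item[(a)] $\supp\mu$ is $m$-poised and doubly $K$-poised;
\item[(b)] $Y$ is doubly $(K-\rho)$-poised, and a fixed maximal minor $\mathcal J(Y)$ of its matrix of values and gradients has modulus $\gtrsim1$;
\item[(c)] any $p_{\rho-1}$ points of $Y$ are $(\rho-1)$-poised, and $|\prod_iH_i|\gtrsim1$ on $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each assertion is a lower bound for a polynomial $\Psi(Y)$ with rational coefficients, which is a minor or a value of $\prod_iH_i$. None of these vanishes identically. Indeed, a generic point can be added to a $t$-poised set of fewer than $p_t$ points. It can also be added to a doubly $t$-poised set $S$ if $(d+1)|S|<p_{t-1}$: take a nonzero $g\in\Pi_{t-1}$ vanishing to second order on $S$, and multiply it by affine functions. For (a) we start from Lemma~\ref{lem:core}.

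Evaluating on a rational grid shows that $\sup|\Psi|\gtrsim1$ on the unit cube. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that for a nonzero polynomial on a cube of dimension $M$, the set
\[
\bigl\{|\Psi|<(\beta/4M)^{\deg\Psi}\sup|\Psi|\bigr\}
\]
has relative volume at most $\beta$. Take $\beta=2^{-2n}$ and use a union bound.
\end{proof}

These bounds have the form $2^{m^{O(1)}}$. We now fix $L$ to be a power of $m$ so large that they imply $\mu\in\Fc(m,L)$, and that all points of $Y\cup\bigcup_iZ_i$ are more than $2^{-L}$ apart.

A competitor of $\mu$ could in principle move all the random sources at once. We exclude this by showing that it would describe them with too few parameters. Put $\tau_0=\tau^{(d+1)n(n+2)+1}$.

\begin{lemma}\label{lem:compress}
With probability at least $0.9$, the conclusions of Lemma~\ref{lem:random} hold and there is no pair $(g,\nu')$ with all of the following properties:
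\begin{itemize}
\item $g\in\Pi_\rho$, $\|g\|=1$, and $|g|\ge\tau^{n+2}$ on $Y$;
\item $\nu'$ has at most $n-p_{\rho-1}$ atoms, with real nodes and amplitudes bounded by $2^{L^3}$;
\item $\|g\mu-\nu'\|_{K-\rho}\le\tau_0$.
\end{itemize}
\end{lemma}
\begin{proof}
The pairs $(g,\nu')$ have $p_\rho+(d+1)(n-p_{\rho-1})\le(d+1)n_1-1$ real parameters. So they have a $\tau_0$-net of size $\lesssim\tau_0^{1-(d+1)n_1}$.

Fix a point of the net. Consider the polynomial map from the nodes and amplitudes of $\pi$ to the $(d+1)n_1$ moments of $g\pi$ selected by the minor $\mathcal J$. Its Jacobian is
\[
\pm\mathcal J(Y)\prod_{y\in Y}a_y^d\,g(y)^{d+1}.
\]
Suppose that Lemma~\ref{lem:random} holds and that a forbidden pair lies next to our net point. Then this Jacobian has modulus $\gtrsim\tau^{(n+2)(d+1)n_1}$, and the value of the map lies in a fixed cube of side $\lesssim\tau_0$. By B\'ezout's theorem, each value has at most $(K+1)^{(d+1)n_1}$ preimages with nonzero Jacobian. The area formula bounds the probability of this event by $\lesssim(\tau_0/\tau^{n+2})^{(d+1)n_1}$. The sum over the net is $\lesssim\tau$.
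\end{proof}

\begin{proposition}\label{prop:stable}
On the event of Lemma~\ref{lem:compress}, $\mu$ is $(K,c)$-stable for every sufficiently large constant $c$.
\end{proposition}
\begin{proof}
Let $\nu\in\Fc(m,L)$, and assume first that $\|\mu-\nu\|_K\le\tau_0^2$. Let $S$ be the set of nodes of $\nu$ at distance more than $\tau$ from $Y$.

\emph{Step 1: some $g_0\in\Pi_{\rho-1}$ of norm $1$ satisfies $|g_0|\le\tau$ on $S$.} Otherwise $V_{\le\rho-1}(S)$ has full column rank, with smallest singular value at least $\tau$. By the Cauchy--Binet formula, some $S'\subset S$ of size $p_{\rho-1}$ has Lagrange polynomials of degree $\rho-1$ and norm $\lesssim\tau^{-n}$. Consider the space of polynomials in $\Pi_\rho$ that vanish on $S'$. By Lemma~\ref{lem:sep}, evaluation at each $y\in Y$ has norm $\gtrsim\tau^{n+1}$ on this space. So a random unit vector $g$ in it satisfies $|g|\ge\tau^{n+2}$ on $Y$ with positive probability. The pair $(g,g\nu)$ contradicts Lemma~\ref{lem:compress}.

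\emph{Step 2: all atoms of $\pi$ are matched.} Let $Y'$ consist of the $p_{\rho-1}$ points of $Y$ where $|g_0|$ is smallest. By Lemma~\ref{lem:random}(c), $|g_0|\gtrsim1$ on $Y\setminus Y'$. Test $\mu-\nu$ with $g_0\ell_y$, where $\ell_y\in\Pi_m$ is the Lagrange polynomial for $\supp\mu$. This shows that each atom in $Y\setminus Y'$ is matched. Remove these atoms from both measures.

Now apply Lemma~\ref{lem:vanish} to $\prod_iH_i$ times the polynomials of Lemma~\ref{lem:sep} for $Y'$. These products have degree at most $v+\rho\le K-m$. It follows that each remaining node $z$ of $\nu$ is at negligible distance from $Y'$, or else $\prod_iH_i(z)$ is negligible. Testing with $\prod_iH_i$ times the Lagrange polynomials of $Y'$ matches the atoms in $Y'$.

\emph{Step 3: a linear bound.} The other $n_0$ atoms of $\nu$ satisfy the hypothesis of Lemma~\ref{lem:core}. Hence $\dist(\mu,\nu)$ is negligible. Consider the map from nodes and amplitudes to moments of degree at most $K$. By Lemma~\ref{lem:random}(a), its derivative at $\mu$ has smallest singular value $\gtrsim1$, and its second derivatives are moderate. Taylor's formula gives $\dist(\mu,\nu)\lesssim\|\mu-\nu\|_K$.

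We now fix the constant $c_1$ in the definition of $\tau$. If $\|\mu-\nu\|_K>\tau_0^2$, we simply use $\dist(\mu,\nu)\le2^{L+2}$. Thus, for a constant $c_2$,
\[
\dist(\mu,\nu)\le2^{L^{c_2}}\|\mu-\nu\|_K\qquad\text{for all }\nu\in\Fc(m,L).
\]
Finally, \eqref{eq:u} gives
\[
\|\mu-\nu\|_K\lesssim\Delta^{-K}\max_{\omega}|\hat\mu_\Delta(\omega)-\hat\nu_\Delta(\omega)|+\Delta\dist(\mu,\nu).
\]
For large $c$ and $\Delta\le2^{-L^c}$ the last term can be absorbed, which proves stability.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $G$, construct the switches. By \eqref{eq:size}, $n_0$ is determined by the independence number of $G$, and we try all $v$ possible values. For each, draw $\pi$ and compute the samples of $\mu^{(0,\dots,0)}+\pi$ within $\Delta^k/2$, where $\Delta=2^{-L^c}$. This takes polynomial time and uses only polynomially many bits of the random variables.

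Suppose the guess is correct. The measures $\mu^{(0,\dots,0)}$ and $\mu_0$ have the same moments up to degree $k$, so their samples differ by $\lesssim\Delta^{k+1}$. For large $c$, we have therefore produced data for $\mu=\mu_0+\pi$ with noise at most $\Delta^k\le\Delta^{2m-m^\delta}$, without knowing $x^*$.

With probability at least $0.8$, the signal $\mu$ belongs to $\Fc(m,L)$ and is $(\theta m,c)$-stable, by Propositions~\ref{prop:switch} and~\ref{prop:stable}. The assumed algorithm then resolves it with probability at least $2/3$. Fix a point of $X_i^1\setminus W$. We have $x_i^*=1$ exactly when an output point lies within $2^{-L}/3$ of it. So the largest independent set obtained over all guesses is $x^*$ with probability at least $1/2$.

It remains to remove the assumption of uniqueness. Given any graph with $v_0$ vertices, give them independent uniform weights in $\{2v_0^2+1,\dots,2v_0^2+2v_0\}$. An independent set of maximum weight has maximum size, and by the isolation lemma \cite{MVV} it is unique with probability at least $1/2$. Replace each vertex by as many mutually nonadjacent copies as its weight, joining copies of adjacent vertices. The new graph then has a unique maximum independent set, which the procedure above finds. Since independence can be checked, the independent set problem is in $\RP$.
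\end{proof}

\appendix
\section{Auxiliary Lemmas}

All measures below are moderate and have at most $n$ atoms.

\begin{lemma}\label{lem:sep}
Let $S$ be a $t$-poised set of at most $n$ moderate points, with $\|\ell_y\|\le B$ for some $B\ge1$. For every moderate point $z$, some $g\in\Pi_{t+1}$ vanishes on $S$ and satisfies $\|g\|\lesssim B$ and $|g(z)|\gtrsim\min\{1,\dist(z,S)\}$. In particular, $S\cup\{z\}$ is $(t+1)$-poised.
\end{lemma}
\begin{proof}
If $|1-\sum_y\ell_y(z)|\ge1/2$, take $g=1-\sum_y\ell_y$. Otherwise $|\ell_y(z)|\ge1/(2n)$ for some $y$. Multiply this $\ell_y$ by an affine function with unit gradient that vanishes at $y$ and equals $|z-y|$ at $z$.
\end{proof}

\begin{lemma}\label{lem:vanish}
Suppose that $\mu\approx_t\nu$, and that $\supp\nu$ is $m$-poised with moderate Lagrange polynomials. If a moderate $g\in\Pi_{t-m}$ vanishes on $\supp\mu$, then $g(z)\,\nu(\{z\})$ is negligible for every $z\in\supp\nu$.
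\end{lemma}
\begin{proof}
Test $\nu-\mu$ with $g\ell_z$.
\end{proof}

\begin{lemma}\label{lem:match}
Suppose that $\mu\approx\nu$, and that the nodes of each measure are at mutual distances $\gtrsim1$. Then every atom $a\delta_y$ of $\mu$ with $|a|\gtrsim1$ is matched by an atom of $\nu$.
\end{lemma}
\begin{proof}
Testing with a Lagrange polynomial of $y$ shows that $\nu\ne0$. Let $z$ be the node of $\nu$ nearest to $y$. All nodes of either measure other than $y$ and $z$ are at distance $\gtrsim1$ from $y$. So a moderate product $g$ of at most $2n-2$ affine functions vanishes at them and satisfies $g(y)=1$. Testing with $g\cdot\langle\,\cdot-z,y-z\rangle$ shows that $|y-z|$ is negligible. Testing with $g$ then matches the amplitudes.
\end{proof}

\end{document}
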